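# Statistical Optimality of Coordinate Descent for Ramp Loss Linear Programming Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract** The statistical theory of ramp loss kernel machines concerns global minimizers, which efficient training algorithms are not known to find. Xi et al. (Neural Process Lett 43:887–903, 2016) train the ramp loss linear programming support vector machine by coordinate descent, and suggest that its one-variable subproblems provide some ability of global search. We prove this for the Gaussian kernel and exactly solved subproblems. Under bounded label noise and for suitable parameters, *every* coordinatewise minimum with objective value at most 2 agrees with the Bayes classifier outside a thin strip around the decision boundary. It therefore attains the minimax rate up to logarithmic factors, although local minima can have constant excess risk. We determine, up to a constant factor, the label bias at which this guarantee breaks down. For arbitrary label noise, randomized coordinate descent approaches both the global minimum and the Bayes risk within a vanishing fraction of one sweep.

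**Keywords** Support vector machines · Ramp loss · Coordinate descent algorithm · Global optimality · Minimax rate

## 1 Introduction

Given training data $\{(x_i,y_i)\}_{i=1}^m$ with $x_i\in\mathbb R^n$ and $y_i\in\{-1,+1\}$, a support vector machine (SVM) classifies by the sign of

$$f(x)=\sum_{j=1}^m\alpha_jy_jK(x,x_j)+b .$$

The ramp loss linear programming SVM (ramp-LPSVM) of Huang et al. [6] selects $\xi=(\alpha,b)$, with $\alpha\ge0$, by minimizing

$$F(\xi)=\mu\|\alpha\|_1+\frac1m\sum_{i=1}^m\phi(y_if(x_i)),\qquad \phi(z)=\min\{1,(1-z)_+\}. \tag{1}$$

The bounded loss limits the influence of outliers, at the price of convexity.

Research on such models has followed two separate lines. On the statistical side, Shen et al. [11], Brooks [3] and Huang et al. [6] obtain consistency or learning rates for global minimizers. On the computational side, Collobert et al. [4] and Wu and Liu [14] use difference of convex functions (DC) programming, which finds critical points. Mei et al. [9] and Diakonikolas et al. [5] connect the two lines for linear classifiers, by showing that stationary points of smooth non-convex losses are accurate under distributional assumptions. We know of no such connection for ramp loss kernel machines. For (1) it cannot rest on stationarity, since every data set has a local minimum that is a constant classifier.

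Xi et al. [15] minimize (1) one coordinate at a time. They observe good accuracy under random label flips and attribute it to a partial global search by the subproblems. Their analysis does not address the quality of the limit. Coordinatewise optimality can be stronger than stationarity, as Beck and Eldar [1] and Yuan [16] show for other problems. For nonsmooth nonseparable objectives such as (1), however, it need not even imply stationarity [13].

We show that it nevertheless suffices for learning. Let $K(x,u)=\exp(-|x-u|^2/\sigma^2)$ and $\lambda=\mu/\sigma^n$. Under the conditions stated below, the results are as follows.

- Every coordinatewise minimum has the correct sign wherever the label bias in a small neighborhood exceeds $C/\log(1/\lambda)$ (Theorem 1). This threshold is sharp up to the constant (Theorem 3).
- Under bounded noise, every such point attains the minimax rate $m^{-1/n}$ up to logarithms. Coordinate descent reaches this accuracy in quasi-polynomial time, and in polynomial time when DC steps are added (Corollary 1).
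- Without any assumption on the labels, $\sigma^{-n}=o(m)$ random coordinate steps bring $F$ within $o(1)$ of its global minimum and give a Bayes consistent classifier (Theorem 2).

Section 2 describes the algorithm and the sampling model. Section 3 contains the analysis, Sect. 4 gives examples that delimit it, and Sect. 5 concludes.

## 2 Coordinate Descent Algorithm for Ramp-LPSVM

### 2.1 Coordinate Descent Algorithm

We confine the offset to $b\in[-1,1]$. Section 4.1 shows that some bound is necessary. Put

$$L=\log m,\qquad \Lambda=\log(1/\lambda),\qquad H=L/\lambda,\qquad r=\sigma\sqrt L,$$

where $\lambda<1$ and $\sigma\le1$.

Along one coordinate, $F$ is piecewise linear with at most $2m$ breakpoints. Sorting them gives a global minimizer on that line in $O(m\log m)$ operations. Let $D_j(\xi)\ge0$ be the resulting decrease along coordinate $j$. A *coordinatewise minimum* is a point at which all $D_j$ vanish.

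Let $I=\{i:y_if(x_i)>0\}$. Linearizing the concave part of (1) at $\xi$ gives

$$G_\xi(\xi')=\mu\|\alpha'\|_1+\frac1m\sum_{i\in I}(1-y_if'(x_i))_++\frac1m\sum_{i\notin I}\max\{1,y_if'(x_i)\},$$

where $f'$ is the decision function of $\xi'$. We have $G_\xi\ge F$ and $G_\xi(\xi)=F(\xi)$. Minimizing $G_\xi$ is a linear program, which we call a *DC step*.

> **Algorithm 1.** Coordinate descent with exact subproblems.
>
> **Initialization**
> - Choose any feasible $\xi$ with $F(\xi)\le2$, for example $\xi=0$.
> - Set $\tau=\exp(-H^4)$ in variant A and $\tau=m^{-3}$ in variant B.
>
> **repeat**
> - **for** $j=1,\dots,m+1$ in any order: if $D_j(\xi)>\tau$, move to a global minimizer along coordinate $j$.
> - In variant B only: if $F(\xi)-\min G_\xi>\tau$, take a DC step.
>
> **until** a whole pass makes no move.

There are at most $2/\tau$ moves. We call $\xi$ *terminal* if $F(\xi)\le2$ and one of the two variants makes no move at $\xi$. In particular, every coordinatewise minimum with $F\le2$ is terminal.

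### 2.2 Sampling Model

The samples are independent with law $P$ on $\Omega\times\{\pm1\}$, where $\Omega=[0,1]^n$. The input has a density $p\le p_1$. Write $P_m$ for the empirical law, and $E[h;S]$ for $\int_Sh\,dP$. Let $s(x)$ be the sign of $E[y|x]$, with $s=1$ at ties, and let $\Delta(x)=|E[y|x]|$. The Bayes risk is $R^*=E(1-\Delta)/2$.

Let $R(f)=E\phi(yf(x))$, and let $R_m(f)$ be its empirical version. With $z=s(x)f(x)$, direct calculation gives

$$R(f)-R^*=E\,e(z),\qquad e(z)=\frac\Delta2\bigl(1-[z]\bigr)+\frac12(1-|z|)_+, \tag{2}$$

where $[z]$ is $z$ clipped to $[-1,1]$. Thus $e$ is 1-Lipschitz and takes values in $[0,1]$. It vanishes for $z\ge1$ and is at least $\Delta$ for $z\le0$. The second term in (2) is a barrier that must be crossed to correct a wrong sign.

Throughout, $m$ is large, $mσ^n\ge L^{n+1}$, and $\mu\ge m^{-A}$ for a fixed $A\ge1$. The positive constants $c,C$ may change from line to line. They depend only on $n$, $A$ and the bounds on $p$, unless stated otherwise.

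Let $\mathcal F$ consist of the finite sums $b+\sum_kw_kK(\cdot,u_k)$ with $|b|\le1$, $\sum|w_k|\le4m^A$ and arbitrary centers. With $C_0=\sqrt{A+4}$,

$$4m^AK(x,u)\le m^{-3}\qquad\text{if }|x-u|\ge C_0r. \tag{3}$$

Partition $\Omega$ into equal cubes, called *cells*, of diameter between $\sigma/2$ and $\sigma$. Let $\psi$ equal 1 on $[-2,0]$, vanish outside $(-3,1)$, and be linear in between.

**Proposition 1** *Put $\varepsilon_m=L^{n+1}(m\sigma^n)^{-1/2}$. With probability at least $1-1/m$, the following hold for all $f,f'\in\mathcal F$.*

*(a) $|R_m(f)-R(f)|\le\varepsilon_m$.*

*(b) If $f'-f=wK(\cdot,u)$ with $|w|\le4m^A$, then $|(R_m-R)(f')-(R_m-R)(f)|\le\sigma^n\varepsilon_m$.*

*(c) For each cell $Q$, $P_m(x\in Q,\,-2<sf<0)\le E[\psi(sf);Q]+\sigma^n\varepsilon_m$.*

*(d) For each ball $B$ of radius at most $C_0r$, the measures $P_m$ and $P$ differ by at most $\sigma^n\varepsilon_m$ on $\{x\in B\}$ and on $\{x\in B,\ y=s(x)=t\}$, $t=\pm1$.*

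*Proof* For complex $x$ and real $u$ we have $|K(x,u)|\le\exp(|\operatorname{Im}x|^2/\sigma^2)$. Hence $|f|\le Cm^A$ on the polydisc of radius $2\sigma$ about the center of a cell. By Cauchy's estimates, a Taylor polynomial of degree $CL$ approximates $f$ within $1/(2m)$ on the cell. Rounding its coefficients yields a fixed $1/m$-net of size $\exp(CL^{n+1})$.

A cell has probability at most $C\sigma^n$. Bernstein's inequality and a union bound show that the empirical means of $\phi(yf)1_Q$ and $\psi(sf)1_Q$ deviate by at most $C(L^{n+1}\sigma^n/m)^{1/2}$, uniformly in $f$ and $Q$. This proves (c). Summing over all cells gives (a). Summing over the at most $CL^{n/2}$ cells that meet $B(u,C_0r)$, and using (3), gives (b).

For (d), sandwich $B$ between two members of a fixed family of $m^C$ balls whose volumes differ by at most $1/m$, and apply Bernstein's inequality again. □

## 3 Algorithm Analysis

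### 3.1 Solving Subproblems

An exact step is at least as good as any trial step. A large trial weight corrects a whole ball, while it pays the barrier in (2) only on a shell. This is the comparison of volume and surface familiar from nucleation theory. Averaging over the weight makes it valid for every current decision function.

**Proposition 2** *On the event of Proposition 1, let $F(\xi)\le2$, $j\le m$ and $0<w_1<w_2\le2m^A$. Put $k_j=\min\{1,w_2K(\cdot,x_j)\}$. Then*

$$\begin{aligned}D_j(\xi)\ge{}&E\bigl[e(z);\ s=y_j,\ z+w_1K(\cdot,x_j)\ge1\bigr]-\frac9{\log(w_2/w_1)}E\Bigl[\frac{k_j}{1+|z|};\ z<0\Bigr]\\&-E[k_j;\ s\ne y_j]-\mu w_2-\sigma^n\varepsilon_m .\end{aligned}\tag{4}$$

*Proof* Increase $\alpha_j$ by $w$, where $\log w$ is uniform on $[\log w_1,\log w_2]$. The last two terms of (4) cover the penalty and Proposition 1(b).

Where $s\ne y_j$, the excess $e$ grows by at most $k_j$. On the event in the first term, it drops to zero. At the remaining points, $z$ increases by $v=wK(\cdot,x_j)$. By (2), the excess does not grow if $z\ge0$. Otherwise it grows by at most $\min\{v,1\}1_{|z+v|<1}$. It remains to note that

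$$\int_0^V\min\{v,1\}1_{|z+v|<1}\frac{dv}v\le\frac{9\min\{V,1\}}{1+|z|}.$$

Indeed, for $|z|\le2$ the integral is at most $\min\{V,3\}$. For $z<-2$ it vanishes unless $V>1$, and is at most $2/(|z|-1)$. □

Coordinate descent can also be blocked by samples at the kink $y_if(x_i)=1$. We next show that there are few of them wherever $f$ is not nearly constant. Analyticity is used for related purposes by Steinwart [12] and by Polyanskiy and Wu [10]. Consider parameters satisfying

$$\sigma H\le1,\qquad m\sigma^n\ge H^{3n+4}. \tag{5}$$

Then we may take $A=1$, and we have $\lambda^{-2}\le m$ and $\sigma^n\varepsilon_m\le\mu$.

**Proposition 3** *Assume (5). There is $\varepsilon_0=\exp(-CH^3)$ such that the following holds with probability at least $1-1/m$. If $B$ is a ball of radius $\sigma H$, $f\in\mathcal F$, $t\in\{\pm1\}$ and $|f-t|\ge1/2$ somewhere in $B$, then*

$$P_m(x\in B,\ |f(x)-t|\le\varepsilon_0)\le\lambda\mu .$$

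*Proof* We use the minimum modulus theorem [8, Ch. I, Theorem 11]. Let $g$ be holomorphic on $|\zeta|\le2\mathrm e\rho$, with $g(0)=1$ and $|g|\le M$, and let $0<\eta\le1$. Then

$$\log|g|\ge-\bigl(2+\log\tfrac{3\mathrm e}{2\eta}\bigr)\log M$$

on $|\zeta|\le\rho$, outside discs whose radii sum to at most $4\eta\rho$.

Choose $u\in B$ with $|f(u)-t|\ge1/2$. For a unit vector $\theta$, apply the theorem to $g(\zeta)=(f(u+\sigma\zeta\theta)-t)/(f(u)-t)$, with $\rho=2H$ and $\eta=1/m$. Here $\log M\le CH^2$. For a suitable $\varepsilon_0$ of the stated form, each ray from $u$ therefore meets $B\cap\{|f-t|\le3\varepsilon_0\}$ in length at most $C\sigma H/m$. By polar coordinates, this set has probability at most $C/m$.

On the polydisc of radius $2\sigma H$ about the center of $B$, we have $|f|\le\exp(CH^2)$. So a polynomial $\Pi$ of degree $CH^3$ approximates $f-t$ within $\varepsilon_0$ on $B$. The samples in question lie in $S=B\cap\{|\Pi|\le2\varepsilon_0\}$, and $P(S)\le C/m$.

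Sets of this form have VC dimension $V\le CH^{3n}$. The relative VC inequality [2, Theorem 5.1] gives $P_m(S)\le2P(S)+CVL/m$ for all of them, with probability at least $1-1/m$. By (5), the bound for our set is at most $\lambda\mu$. □

Finally, exact steps may choose very large weights, but their average penalty is small compared with the volume $r^n$ that they affect.

**Proposition 4** *On the event of Proposition 1, suppose $\varepsilon_m\le1/L$ and $F(\xi)\le2$. Let $w_j$ be the positive part of the change in $\alpha_j$ under an exact step along coordinate $j$. Then*

$$\max_j\mu w_j\le Cr^n,\qquad \frac1m\sum_{j=1}^m\mu w_j\le Cr^n\frac{(\log L)^{3/2}}{\sqrt L}.$$

*Proof* Since $F$ does not increase, $w_j\le2/\mu$. By (3), the step reduces the loss by at most $P_m(B(x_j,C_0r))+m^{-3}\le Cr^n$. This gives the first bound.

Suppose $\mu w_j>r^n/L$, and put $v=w_jK(\cdot,x_j)$. Comparison with the half step gives

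$$\mu w_j/2\le R(f+y_jv/2)-R(f+y_jv)+\sigma^n\varepsilon_m .$$

Points with $v\le1/L$ contribute at most $Cr^n/L$. Any other point contributes at most 1, and contributes only if $|f|-1<v<2(|f|+1)$. Let $w'$ be the power of two in $(w_j/2,w_j]$. Such a point satisfies

$$w'K(x,x_j)\in J(x):=\bigl[\tfrac12\max\{1/L,|f(x)|-1\},\ 2(|f(x)|+1)\bigr].$$

The endpoints of $J(x)$ have ratio at most $12L$. For fixed $x$ and $w'$, this confines $x_j$ to a shell of outer radius at most $C_0r$ and thickness at most $\sigma\sqrt{\log(12L)}$. By Proposition 1(d), its empirical mass is at most $Cr^n\sqrt{\log L/L}$.

Only $O(\log L)$ values of $w'$ can occur. Sum over these values, average over $j$, and integrate in $x$. □

### 3.2 Convergence Analysis

**Theorem 1** *Assume $0<p_0\le p\le p_1$ on $\Omega$, and assume (5). There is $C_1=C_1(n,p_0,p_1)$ such that, with probability at least $1-3/m$, every terminal point has the following property. If $x_0\in\Omega$, $t\in\{\pm1\}$ and*

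$$t\,E[y|x]\ge\frac{C_1}{\log(1/\lambda)}\qquad\text{for all }x\in\Omega\cap B(x_0,3\sigma H), \tag{6}$$

*then $tf(x_0)>0$.*

*Proof* With probability at least $1-1/m$, every cell $Q_k$ contains a sample $u_k$ with label $s(u_k)$. We work on this event and on those of Propositions 1 and 3.

By symmetry, let $t=1$. Put $B_l=B(x_0,l\sigma H)$, so that $z=f$ on $B_3\cap\Omega$. Condition (6) forces $\Lambda\ge C_1$. By taking $C_1$ large, we may thus assume that $\lambda$ is below any given constant. The constants $c,C$ do not depend on $C_1$. Set

$$\delta=\frac1{8(n+1)^2},\qquad q=\frac{e(z)}{1+|z|},$$

and suppose that $f(x_0)\le0$.

The proof has three parts. Large coordinate steps make $q$ small. A small step in many coordinates then bounds the weights near $x_0$. Bounded weights force $q$ to be large near $x_0$.

**(1) Large steps.** Fix $x'\in B_1\cap\Omega$ and define

$$\omega(x)=\exp\Bigl(-\frac{|x-x'|}{\sigma\sqrt\Lambda}\Bigr),\qquad S=E[\omega q],\qquad V(a)=E[\omega e(z);\ z\ge-a].$$

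For $1\le a\le1/\lambda$, apply (4) with $w_1=2a\lambda^{-\delta}$ and $w_2=2a\lambda^{-2\delta}$ to each $u_k$ whose cell meets $B_2$. Multiply by $\omega(u_k)$ and sum. We estimate the resulting terms as follows.

- If $x\in B_{3/2}\cap\Omega$ and $z\ge-a$, at least $c\Lambda^{n/2}$ of these centers lie within $\sigma\sqrt{\delta\Lambda}$ of $x$. Each satisfies $z+w_1K(x,u_k)\ge1$ and $\omega(u_k)\ge c\omega(x)$. Outside $B_{3/2}$ we have $\omega\le m^{-3}$.
- We have $\sum_k\omega(u_k)\le C\Lambda^{n/2}$. Since $w_2\le2\lambda^{-2}$, we also have $\sum_k\omega(u_k)\min\{1,w_2K(x,u_k)\}\le C\Lambda^{n/2}\omega(x)$.
- On $B_3$, (6) gives $1_{z<0}/(1+|z|)\le\Lambda q/C_1$. Outside $B_3$, (3) gives $w_2K(x,u_k)\le m^{-3}$.

Each of $D_j$, $\sigma^n\varepsilon_m$ and $m^{-3}$ is at most $\mu$, and $\log(w_2/w_1)=\delta\Lambda$. Therefore

$$V(a)\le CS/C_1+C\mu a\lambda^{-2\delta}.$$

Splitting according to the size of $z$, with $a$ running over the powers of two in $[1,1/\lambda]$, gives

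$$S\le\sum_a\frac{2V(a)}a+2\lambda E\omega\le\frac{CS}{C_1}+C\mu\Lambda\lambda^{-2\delta}.$$

Here we used $E\omega\le C\sigma^n\Lambda^{n/2}$. For large $C_1$ the first term can be absorbed, so

$$E[q;B(x',\sigma)]\le C\mu\Lambda\lambda^{-2\delta}\qquad(x'\in B_1\cap\Omega). \tag{7}$$

On $B_3$ we have $\psi(z)\le4\Lambda q$. Proposition 1(c) now yields

$$P_m(x\in Q,\ -2<f<0)\le\mu\lambda^{-3\delta}\qquad\text{for each cell }Q\text{ meeting }B_1. \tag{8}$$

If $|f+1|<1/2$ throughout $B_1$, the left side of (7) at $x'=x_0$ would be at least $c\sigma^n/\Lambda$. This is impossible. Also, $|f(x_0)-1|\ge1$. Hence Proposition 3 applies to both levels:

$$P_m(x\in B_1,\ |yf(x)-1|\le\varepsilon_0)\le2\lambda\mu. \tag{9}$$

**(2) A small step.** We use a cutoff argument of Caccioppoli type. Put $\ell=\lambda^{-4\delta}$ and

$$\chi(x)=\exp\Bigl(-\frac{|x-x_0|}{\sigma\ell}\Bigr),\qquad M=\sum_j\chi(x_j)\alpha_j,\qquad M_k=\sum_j\chi(x_j)\alpha_j\exp\Bigl(-\frac{|u_k-x_j|}\sigma\Bigr).$$

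Then $\sum_kM_k\le CM$. Moreover,

$$|\chi(x)-\chi(x_j)|\le\ell^{-1}\chi(x_j)\exp(|x-x_j|/\sigma).$$

Together with $|b|\le1$, this shows that for $x\in Q_k$,

$$\sum_j\chi(x_j)\alpha_jy_jK(x,x_j)=\chi(x)f(x)+\rho(x),\qquad|\rho(x)|\le\chi(x)+CM_k/\ell .$$

For the cells meeting $B_1$, put $\nu_k=C'(\chi(u_k)+M_k/\ell)$, and let $h=\sum_k\nu_kK(\cdot,u_k)$. Choose the constant $C'$ so that $h\ge\chi+|\rho|$ on these cells. The total added weight satisfies

$$N:=\sum_k\nu_k\le C(\ell^n+M/\ell). \tag{10}$$

Let $d$ be the direction that subtracts $\chi(x_j)\alpha_j$ from each $\alpha_j$, adds $\nu_k$ to the coefficient of $u_k$, and leaves $b$ fixed. Then $\|d\|_1\le M+N\le Cm$. The corresponding change in $f$ is $\dot f=-\chi f-\rho+h$. On $B_1\cap\Omega$,

$$\dot f\ge\chi(1-f),\qquad\text{and}\qquad\dot f\le4h\ \text{ where }|f|\le2. \tag{11}$$

Outside $B_1$ we have $\chi\le m^{-5}$, and consequently

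$$\sum_j|d_j|K(x,x_j)\le C\chi(x)(1+\|\alpha\|_1)\le m^{-3}. \tag{12}$$

Take $\epsilon=\varepsilon_0m^{-2}$ in variant A and $\epsilon=m^{-2}$ in variant B. The step $\epsilon d$ is feasible, as is each of its single-coordinate parts. It changes $f$ by less than 1. Put

$$\Gamma=\frac{G_\xi(\xi+\epsilon d)-F(\xi)}\epsilon .$$

To bound $\Gamma$ from above, consider the samples in $B_1$. The terms with $i\notin I$ do not change. By (11), the terms with $i\in I$ and $y_i=1$ do not increase. A term with $i\in I$ and $y_i=-1$ can increase only if $-2<f(x_i)<0$, and then by at most $4\epsilon h(x_i)$. Summing over cells with (8), and using (12) for the other samples, we obtain

$$\Gamma\le-\mu M+C\mu\lambda^{-3\delta}N+m^{-3}. \tag{13}$$

We next bound $\Gamma$ from below. In variant B, termination gives $\Gamma\ge-\tau/\epsilon\ge-\mu$.

In variant A, each single-coordinate part of $\epsilon d$ changes $G_\xi$ by at least $-\tau$, because $G_\xi\ge F$. Compare the sum of these changes with the change under the whole step. Since $\epsilon\|d\|_1\le\varepsilon_0$, the $i$th loss term is affine over all these moves unless $|y_if(x_i)-1|\le\varepsilon_0$. In that case its discrepancy is at most $2\epsilon\sum_j|d_j|K(x_i,x_j)$. By (9) and (12),

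$$\Gamma\ge-m\tau/\epsilon-4\lambda\mu(M+N)-2m^{-3}.$$

Here $m\tau/\epsilon=m^3\exp(CH^3-H^4)\le\mu$.

In both variants, comparison with (13) gives

$$M\le2+4\lambda(M+N)+C\lambda^{-3\delta}N .$$

Insert (10). As $\lambda^{-3\delta}/\ell=\lambda^\delta$ is small, we conclude that

$$M\le C\lambda^{-(4n+3)\delta}. \tag{14}$$

**(3) The contradiction.** Put $\bar M=\lambda^{-4(n+1)\delta}$. On $B(x_0,\sigma)$, Gaussian decay and (14) give

$$|f|+\sigma|\nabla f|\le1+CM\le\bar M .$$

Hence $f\le1/2$ on $B(x_0,\sigma/(2\bar M))$. On this ball, (2) and (6) give $q\ge1/(8\Lambda\bar M)$. Therefore

$$E[q;B(x_0,\sigma)]\ge\frac{c\sigma^n}{\Lambda\bar M^{n+1}}=\frac{c\sigma^n\lambda^{1/2}}\Lambda .$$

By (7), the left side is at most $C\sigma^n\Lambda\lambda^{1-2\delta}$. Since $2\delta\le1/16$, this is impossible for small $\lambda$. □

**Corollary 1** *Suppose $p_0\le p\le p_1$ and $\Delta(x)\ge\Delta_0>0$. Suppose also that, for every $h>0$, the points $x$ for which $s$ is not constant on $\Omega\cap B(x,h)$ have volume at most $C_2h$. Choose*

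$$\lambda=\exp(-C_1/\Delta_0),\qquad\sigma^n=H^{3n+4}/m .$$

*With probability at least $1-3/m$, every terminal point satisfies*

$$P(yf(x)\le0)-R^*\le C\,m^{-1/n}(\log m)^8,$$

*where $C$ also depends on $\Delta_0$ and $C_2$. Variant A stops after $\exp(O(\log^4m))$ moves, and variant B after at most $2m^3$ moves.*

*Proof* The excess risk is at most $P(sf\le0)$. By Theorem 1, this is at most $3p_1C_2\sigma H$, and $\sigma H=m^{-1/n}H^{4+4/n}$. □

The class in Corollary 1 contains Lipschitz decision boundaries with labels flipped at any fixed rate below $1/2$. For these, no learning method has a worst-case rate better than $m^{-1/n}$ [7].

The next result makes no assumption on the labels and shows how early the global progress occurs.

**Theorem 2** *Fix any $P$ with a bounded input density. Let $\sigma=m^{-\beta}$ and $\mu=m^{-\gamma}$, where $0<n\beta<\min\{1,\gamma\}$. Start from any feasible point, possibly depending on the data, with*

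$$\sup_x\sum_j\alpha_jK(x,x_j)\le\lambda^{-1/2}. \tag{15}$$

*At each step, draw a coordinate independently and uniformly, and minimize $F$ exactly along it. If $Tr^n\to\infty$, then after $T$ steps*

$$F(\xi_T)-\min F\to0\qquad\text{and}\qquad P(yf_T(x)\le0)\to R^*$$

*in probability.*

*Proof* Fix a sample in the event of Proposition 1, and write $\mathbb E$ for expectation over the drawn coordinates. All estimates are uniform in this sample. Note that $\varepsilon_m$ is polynomially small. Integrating (15) over $\Omega$ shows that the initial penalty is $O(\lambda^{1/2})$. So $F\le2$ throughout.

Fix $\epsilon\in(0,1)$. For $t=\pm1$, let $\pi_t(B)=P(x\in B,\ y=s(x)=t)$. This measure has density at least $\frac12p\,1_{s=t}$. By Lebesgue differentiation, there are $c_2>0$ and a set $W$ with $P(W)\ge1-\epsilon/4$ such that

$$\pi_{s(x)}(B(x,\rho))\ge c_2\rho^n\qquad(x\in W,\ \rho\le c_2).$$

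Choose $a\in(0,1/2]$ with $12a^2\le\gamma-n\beta$ and $p_1\operatorname{vol}B(0,2a)\le\epsilon/4$. Then choose an integer $k$ with $c_2a^n\epsilon\log k>6$. These constants remain fixed as $m\to\infty$.

Put $T_0=\lceil r^{-n}\rceil$. For a time $t$ with $T_0\le t<kT_0$, let $\rho=at^{-1/n}$ and $\theta=\rho^2/r^2$. Then $\theta\le a^2$, and $\theta$ is bounded away from zero. The kernel equals $m^{-\theta}$ at distance $\rho$. Call $x$ *free* at time $t$ if

$$|f_t(x)|\le\lambda^{-1}m^{-3\theta}.$$

Most points are free. Indeed, for fixed $x$, the probability that one of the first $t$ draws selects a center within $2\rho$ of $x$ is at most $\epsilon/4+o(1)$. By Proposition 4, each increment is at most $CL^{n/2}/\lambda$. By (3) and Proposition 1(d), the increments at more distant centers contribute at most $CkL^{n/2}\lambda^{-1}m^{-4\theta}$ in expectation to $\sum_j\alpha_jK(x,x_j)$. The initial weights and the offset contribute at most $1+\lambda^{-1/2}$. Both amounts are $o(\lambda^{-1}m^{-3\theta})$. By Markov's inequality, $x$ is free with probability at least $1-\epsilon/4-o(1)$.

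Now apply (4) to every $j$ with $y_j=s(x_j)$, taking

$$w_1=2\lambda^{-1}m^{-2\theta},\qquad w_2=\lambda^{-1}m^{-\theta}.$$

For the other coordinates use $D_j\ge0$. The first term of (4) includes every free $x$ with $|x-x_j|\le\rho$ and $s(x)=y_j$. The second term is $O(r^n/(\theta L))$, and the last two are $o(r^n)$. By Proposition 1(d), the average of the third term over $j$ is at most

$$p_1^2\iint_{\Omega^2}1\{|x-u|\le C_0r,\ s(x)\ne s(u)\}\,dx\,du+o(r^n).$$

This is $o(r^n)$, by continuity of translation for integrable functions. Applying Proposition 1(d) to the first term as well, we get

$$\mathbb E[F(\xi_t)-F(\xi_{t+1})]\ge\frac{c_2a^n}t\Bigl(\mathbb ER(f_t)-R^*-\frac\epsilon2\Bigr)-o(r^n).$$

If $\mathbb ER(f_t)\ge R^*+\epsilon$ for all these $t$, the total expected decrease would exceed $3-o(1)$. This is impossible, so $\mathbb ER(f_t)<R^*+\epsilon$ for some $t<kT_0$.

By Proposition 4, the expected penalty at that time is $o(1)+kT_0\,o(r^n)=o(1)$. Since $F$ is nonincreasing and $T\ge kT_0$ for large $m$,

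$$\mathbb EF(\xi_T)\le R^*+\epsilon+o(1).$$

Finally, every point with $F\le2$ satisfies

$$R^*\le P(yf\le0)\le R(f)\le F+\varepsilon_m .$$

As $\epsilon$ is arbitrary, both conclusions follow from Markov's inequality. □

### 3.3 Other Discussions

In Theorem 2 one may take $T=\lceil m^{n\beta}\rceil$. From $\xi=0$, this costs $O(m^{1+n\beta}\log m)$ operations and produces at most $T$ support vectors. The exponent $\beta$ can be arbitrarily small.

The parameter range in that theorem is the largest possible, apart from its boundary. If $\gamma<n\beta$, every point with $F\le2$ has $E|f-b|\le C\sigma^n/\mu\to0$. If $n\beta>1$, (3) gives $f=b+o(1)$ outside a set of probability $O(mr^n)\to0$. In either case, even a global minimizer has asymptotically no smaller ramp risk than a constant.

## 4 Examples

### 4.1 Starting Solutions

The experiments in [15] start from a C-SVM solution. If the C-SVM has regularization term $\mu'\|g\|_K^2$, its coefficients satisfy $\|\alpha\|_1\le1/(2\mu')$. After its offset is clipped, this start is admissible in Algorithm 1 when $\mu'\ge\mu$, and in Theorem 2 when $\mu'\ge\lambda^{1/2}$.

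The offset cannot be left unrestricted. Let $b^*$ be the majority label of the sample. With a free offset, $(0,2b^*/\mu)$ is a coordinatewise minimum, because changing any loss through one $\alpha_j$ costs at least 1 in penalty.

Even with a bounded offset, a weak label bias cannot overcome the barrier. Thus the order of the threshold in (6) is optimal.

**Theorem 3** *Assume $p_0\le p\le p_1$ and (5). There is $c_1=c_1(n,p_0,p_1)>0$ with the following property. If $\lambda\le c_1$ and $\Delta(x)\le c_1/\log(1/\lambda)$ everywhere, then $(0,b^*)$ is a coordinatewise minimum with probability at least $1-1/m$, whatever the Bayes classifier is.*

*Proof* Work on the event of Proposition 1, and let $b^*=-1$ by symmetry. The offset is already optimal, and weight at a negatively labelled center changes no loss.

Put weight $w$ at a positively labelled center $x_j$. If $w\le1$, no loss decreases. If $w>1/\mu$, the penalty exceeds 1. In the remaining range, let

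$$v=wK(\cdot,x_j),\qquad a=\min\{v,1\},\qquad a'=\min\{(v-1)_+,1\}.$$

The conditional risk changes by at least $(a-a')/2-\Delta a$. We have $a\ge a'$ everywhere, and $a-a'\ge1/2$ on the shell $\{1/2\le v\le1\}$. Also, $Ea\le C\sigma^n(\log2w)^{n/2}$.

For $w\le\lambda^{-2}$, the shell has probability at least $c\sigma^n(\log2w)^{n/2-1}$, and $\log2w\le3\Lambda$. So $R$ does not decrease if $c_1$ is small. The penalty $\mu w\ge\sigma^n\varepsilon_m$ covers the sampling error.

For $w>\lambda^{-2}$, half of the penalty is at least $\sigma^n\sqrt w/2\ge Ea$, and the other half covers the sampling error. □

### 4.2 Comparison of Two Algorithms

Xi et al. [15] describe two ways to treat a subproblem: comparing all breakpoints, and linearizing the concave part. They adopt the second for speed. The two differ in more than cost.

For any data set, consider $\xi=(0,-1)$. The negative samples have zero loss, and the positive samples lie in the interior of the flat part of the ramp. So $\xi$ is a local minimum of $F$. It also minimizes $G_\xi$, since $G_\xi\ge(m-|I|)/m=F(\xi)$. Neither linearized coordinate steps nor DC steps can improve this constant classifier. Exact coordinate steps from the same point reach the Bayes risk by Theorem 2, and the minimax rate up to logarithms by Corollary 1.

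## 5 Conclusion

For ramp-LPSVM with the Gaussian kernel, global optimality along single coordinates can replace global optimality in the statistical theory. It gives the Bayes sign wherever the label bias exceeds a threshold of order $1/\log(1/\lambda)$, and hence nearly minimax classifiers under bounded noise.

The results concern fixed dimension, and the constants and logarithmic factors have not been optimized. Theorem 2 gives no rate. We also leave open whether coordinate steps alone, without DC steps, reach the rate of Corollary 1 in polynomial time.
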